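\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Posterior sampling at the cost of accelerated optimisation\\ for logistic and log-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
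\maketitle

\begin{abstract}
We show that the posterior of a logistic or other log-linear model with a Gaussian prior can be sampled at the cost of finding its mode by an accelerated variance-reduced method, up to logarithmic factors. Suppose that there are $n$ observations with feature norms $R_i$, that each has at most $M$ possible responses, and that the prior precision is $m$. Our sampler starts from the prior and reaches relative entropy $\varepsilon$ after $\cO(N\log^2(MN/\varepsilon))$ single-observation stochastic gradients, where $N=n+\sum_iR_i/\sqrt m$. The bound does not depend on the dimension and needs no further assumption on the data. We prove that it is optimal up to logarithmic factors in the corresponding query model. For logistic regression with bounded prior variance of the linear predictors, the running time is nearly linear in the size of the input. The main ingredients are a thinned velocity update whose effect on a Gaussian is linear, so that centred gradient noise cancels to all orders, and control variates made of synthetic responses, whose noise is dominated by the curvature of the target.
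\end{abstract}

\noindent\textbf{Keywords:} stochastic gradient MCMC; kinetic dynamics; Bayesian logistic regression; acceleration; Gaussian convolution; hypocoercivity

\section{Introduction}

Bayesian inference requires samples from a posterior $\pi(dx)\propto\exp(-V(x))dx$ on $\R^d$, whose potential $V$ is usually a sum over $n$ observations. The cost of \emph{minimising} such a sum is well understood. For smooth convex terms and condition number $\kappa$, accelerated variance-reduced methods need $\tO(n+\sqrt{n\kappa})$ single-observation gradients, in every dimension and with logarithmic dependence on the accuracy \citep{ZX17,LZ18,AZ18}. Stochastic gradient MCMC was introduced to bring the savings of subsampling to posterior simulation \citep{WT11,CFG14}. Its central question is whether a posterior sample can be as cheap as a point estimate.

The difficulty is that a sampler keeps moving, so its gradient noise does not vanish, even with variance reduction. This noise heats the chain. \citet{PW26} quantified the effect for kinetic Langevin dynamics. Their Gaussian convolution inequalities show that a centred perturbation of size $s$ moves the Gaussian velocity distribution by only $\cO(s^2)$. They deduce a Wasserstein bias of first order in the stepsize, and show that this order is sharp for their scheme. The resulting cost is polynomial in both the dimension and the inverse accuracy.

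This paper answers the question affirmatively for log-linear models, a class which includes the standard test case of Bayesian logistic regression. We make two changes to the usual dynamics. First, each stochastic gradient kick is applied with a probability chosen so that its effect on a Gaussian is \emph{linear} in the kick. Centred noise then causes friction in place of bias. Second, the control variate for each observation is a synthetic response drawn from the model. The friction then acts only where the target is curved, and it does not slow convergence.

\subsection{Log-linear posteriors and existing guarantees}

We write $\g$ for the standard Gaussian measure, $\KL$ for relative entropy and $W_2$ for the Wasserstein-$2$ distance. The letters $c,C$ denote positive absolute constants, and $\tO$ hides logarithmic factors.

\begin{assumption}\label{ass}
For some $m>0$, vectors $a_{ij}\in\R^d$ and offsets $c_{ij}\in\R$,
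\[
V(x)=\frac m2\|x\|^2+\sum_{i=1}^nU_i(x),\qquad
U_i(x)=\log\sum_{j=1}^{M_i}\exp\big(\ip{a_{ij}}{x}+c_{ij}\big),
\]
where $M_i\le M$ and $\|a_{ij}\|\le R_i$ for known numbers $M$ and $R_i$. We set
\[
r_i=1+\frac{R_i}{\sqrt m},\qquad N=\sum_{i=1}^nr_i,\qquad \kappa=1+\frac1m\sum_{i=1}^nR_i^2 .
\]
\end{assumption}

Then $mI_d\preceq\nabla^2V\preceq\kappa mI_d$, and $N\le n+\sqrt{n\kappa}$. A model with sufficient statistic $T_i$ and observed response $y_i$ has this form with $a_{ij}=T_i(j)-T_i(y_i)$. Examples include binary and multinomial logistic regression, discrete choice and ranking models, and the Cox partial likelihood. The model's probability of the response $j$ is
\[
p_i(j\mid x)=\exp\big(\ip{a_{ij}}{x}+c_{ij}-U_i(x)\big),
\]
and $\nabla U_i(x)=\sum_jp_i(j\mid x)a_{ij}$.

\begin{definition}\label{def:query}
A \emph{stochastic gradient query} at $(i,x)$ draws $j\sim p_i(\cdot\mid x)$ and returns $a_{ij}$.
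\end{definition}

\paragraph{Stochastic gradient samplers.}
Under a mean-square Lipschitz condition on the noise, the bound of \citet{PW26} gives $\tO(\kappa^{3/2}\sqrt d/\varepsilon+\sqrt\kappa\,\sigma^2/(m\varepsilon))$ iterations for accuracy $\varepsilon$ in $\sqrt mW_1$, where $\sigma^2$ is the noise variance. Variance reduction \citep{CFMBJ18} and noise correction \citep{MW18,YWLK26} reduce the bias of such schemes but leave an error polynomial in the stepsize. Piecewise deterministic samplers can subsample without bias \citep{BVD18,BFR19}, but we know of no dimension-free complexity bound for them under Assumption~\ref{ass}.

The closest guarantees to ours are those of \citet{CCDR26}, which are polylogarithmic in $1/\varepsilon$. They obtain $\tO(\kappa\sqrt d+\sigma^2/m)$ queries for light-tailed noise, and $\tO(n+\kappa\sqrt{nd})$ component gradients for finite sums of equally smooth terms. For a single-observation estimator in our setting, $\sigma^2/m$ can be of order $N^2$. A term of order $\sigma^2/m$ cannot be avoided if only the variance of the oracle is constrained \citep{OW26}.

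\paragraph{Samplers that use all the data.}
The dimension dependence of full-gradient methods has improved considerably \citep{CCRZ26,OAI26}, and acceleration to $\sqrt\kappa$ is available from a warm start, at the price of a power of $d$ \citep{CCLZ26}. The Gibbs sampler needs $\tO(\kappa)$ sweeps in any dimension \citep{ALZ24}. Each gradient or sweep is a pass through the data. The method below needs $\tO(1+\sqrt{\kappa/n})$ passes.

\subsection{The sampler}\label{sec:sampler}

Replacing $x$ by $\sqrt m\,x$ and $a_{ij}$ by $a_{ij}/\sqrt m$ leaves $r_i$ and $N$ unchanged. We therefore take $m=1$ in the algorithm and in all proofs.

\paragraph{Thinned kicks.}
Fix an integer $k$, which will be logarithmic in the problem parameters. Let $\Phi(z)=z/(1-e^{-z})$, and let $\Phi_k$ be its Taylor polynomial of degree $k$ at zero. Put $\delta=1/20$, and let $[u]$ be the projection of $u\in\R$ onto $[-\delta,\delta]$. For $\tau\ge0$ define
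\begin{equation}\label{eq:A}
A(u,\tau)=\E\,\Phi_k\big([u]+\mathrm i\sqrt\tau\,\xi\big),\qquad \xi\sim\mathcal N(0,1).
\end{equation}
This is real and close to $1+[u]/2$ for small $\tau$. It can be evaluated in $\cO(k)$ operations, because the Hermite polynomials $P_l(u)=\E(u+\mathrm i\sqrt\tau\xi)^l$ satisfy $P_{l+1}=uP_l-l\tau P_{l-1}$. A \emph{thinned kick} by $w\in\R^d$ replaces $v$ by $v-w$ with probability $\frac12A(\ip vw,\|w\|^2)$, and otherwise leaves $v$ unchanged.

\paragraph{Dynamics.}
Let $\lambda_i=C_0kr_i$ and $\beta_i=2/\lambda_i$, where $C_0$ is a large absolute constant. The state consists of a position $x$, a velocity $v$ and a table $J=(J_1,\dots,J_n)$ of synthetic responses. Initially $x,v\sim\g$ are independent and, given $(x,v)$, the $J_i\sim p_i(\cdot\mid x)$ are independent. Between events, the state follows
\begin{equation}\label{eq:flow}
\dot x=v,\qquad \dot v=-x-\sum_{i=1}^na_{iJ_i},
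\end{equation}
which is an explicit rotation in each coordinate. Events arrive on independent Poisson clocks.
\begin{enumerate}
\item At rate $1$, redraw $v\sim\g$.
\item For each $i$, at rate $\lambda_i$, redraw $J_i\sim p_i(\cdot\mid x)$.
\item For each $i$, at rate $2\lambda_i$, draw $j\sim p_i(\cdot\mid x)$ and apply a thinned kick by $w=\beta_i(a_{ij}-a_{iJ_i})$.
\end{enumerate}
The process is simulated without time discretisation. It makes $n$ queries at the start and one query at each event of the second or third kind.

Several parts of this construction have precedents. The table resembles that of SAGA \citep{DBL14}. Synthetic data appear as auxiliary variables in the exchange algorithm \citep{MGM06}. \citet{MRZ23} construct exact velocity-jump processes close to Hamiltonian dynamics, and acceptance rules corrected for Gaussian noise appear in \citet{CD99} and \citet{SPCC18}.

\section{Main results}

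We first describe how a thinned kick acts on a Gaussian, and then on an arbitrary distribution. We use this to prove convergence of the sampler, and finally show that the resulting complexity cannot be substantially improved.

\subsection{A Gaussian convolution identity for thinned kicks}

Let $v\sim\g$, and write $u=\ip vw$ and $\tau=\|w\|^2$. After a thinned kick by $w$, the density of the velocity with respect to $\g$ is
\[
1+\tfrac12\big(A(u+\tau,\tau)e^{-u-\tau/2}-A(u,\tau)\big).
\]

\begin{proposition}\label{prop:identity}
There are absolute constants $c_1,k_0>0$ such that the following holds for $k\ge k_0$ and $0\le\tau\le c_1/k$. We have $|A(u,\tau)-1|\le1/20$ for all $u$, and
\[
\big|A(u+\tau,\tau)e^{-u-\tau/2}-A(u,\tau)+u\big|\le C2^{-k}
\qquad\text{whenever }u,\,u+\tau\in[-\delta,\delta].
\]
\end{proposition}

The density after the kick is thus $1-\ip vw/2$, up to an exponentially small error and outside a set of exponentially small measure. This expression is affine in $w$, so a random kick has the same effect as its mean. In particular, the second-order term in the convolution inequalities of \citet{PW26} disappears.

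During the transient phase the velocity can be far from Gaussian, and $\ip vw$ can lie far outside $[-\delta,\delta]$. The next inequality covers that regime as well.

\begin{theorem}\label{thm:kick}
The constants $c_1,k_0$ can be chosen so that the following holds with an absolute constant $C_1\ge1$. Let $k\ge k_0$, $\|w\|^2\le c_1/k$ and $\zeta\in\R$, and write $A=A(\ip vw,\|w\|^2)$. Let $f\g$ be a probability measure with finite second moment such that $|\log f|$ grows at most quadratically. Then
\[
\int\Big[A\log\frac{f(v-w)}{f(v)}+\ip vw+\zeta(A-1)\Big]f(v)\,\g(dv)
\le C_1\min(\zeta^2,|\zeta|)+C_12^{-k}.
\]
\end{theorem}

The case $\zeta=0$ says that the kicks remove the entropy produced by using the table in \eqref{eq:flow}. The term in $\zeta$ controls the friction $A-1$ introduced by thinning. Both results are proved in Appendix~\ref{app:kick}.

\subsection{Convergence of the sampler}

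\begin{theorem}\label{thm:main}
There are absolute constants $C_0,k_0,C$ such that, under Assumption~\ref{ass}, the sampler with any $k\ge k_0$ satisfies
\[
\KL\big(\Law(x_t)\,\|\,\pi\big)\le4N^2e^{-t/18}+CMNe^{-k/2}
\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The work per unit time is proportional to $k$, so the asymptotic bias decays exponentially in the work. The proof is given in Appendices~\ref{app:evolution} and~\ref{app:main}. It builds on the entropy method of \citet{Lu26}, in which the relative entropy is corrected by the time derivative of $W_2^2(\Law(x_t),\pi)$.

That method uses convexity to discard a Bregman divergence of $V$. We retain this term and use the identity
\begin{equation}\label{eq:bregman}
U_i(y)-U_i(x)-\ip{\nabla U_i(x)}{y-x}=\KL\big(p_i(\cdot\mid x)\,\|\,p_i(\cdot\mid y)\big).
\end{equation}
The right-hand side controls the noise of the $i$th stochastic gradient in the direction $x-y$. Each observation can therefore be treated separately, and no dimension factor arises.

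\subsection{Complexity and optimality}

\begin{corollary}\label{cor:cost}
Suppose that Assumption~\ref{ass} holds, let $0<\varepsilon\le1/2$, and set $\mathsf L=\log(MN/\varepsilon)$. One can draw $\widehat x$ with $\KL(\Law(\widehat x)\|\pi)\le\varepsilon$ using an expected number
\[
\cO\bigg(\Big(n+\frac1{\sqrt m}\sum_{i=1}^nR_i\Big)\mathsf L^2\bigg)
\]
of stochastic gradient queries. Suppose also that the vectors $a_{ij}$ are stored in sparse form, and let $s_i$ be $M_i$ plus the total number of nonzero entries of $a_{i1},\dots,a_{iM_i}$. Then the expected number of operations is
\[
\cO\Big(d\,\mathsf L+\mathsf L^2\sum_{i=1}^nr_i(s_i+\mathsf L)\Big),
\]
where real arithmetic, elementary functions and scalar random draws have unit cost.
\end{corollary}

\begin{proof}
Take $k=\lceil C+2\log(MN^2/\varepsilon)\rceil$ and $t=9k$ in Theorem~\ref{thm:main}. Apart from the initial $n$, the number of queries is Poisson with mean $3t\sum_i\lambda_i=27C_0k^2N$.

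For the operation count, store $S=\sum_ia_{iJ_i}$ and the time at which each coordinate was last updated. Under \eqref{eq:flow}, the pair $(x_l+S_l,v_l)$ rotates at unit angular speed, so one coordinate can be brought up to date in $\cO(1)$ operations. An event for observation $i$ reads and changes only coordinates in the supports of the $a_{ij}$, and costs $\cO(s_i+k)$. The type of each event is drawn in $\cO(1)$ operations by the alias method. The initialisation, the output and each of the expected $9k$ velocity refreshments cost $\cO(d)$.
\end{proof}

By the inequalities of Pinsker and Talagrand, the same bounds hold for accuracy $\varepsilon$ in total variation or in $\sqrt mW_2$. The query bound is optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
Fix $n$, $m$ and numbers $R_i\ge100\sqrt m$. There is a finite family of potentials satisfying Assumption~\ref{ass}, with $d,M\le N$, for which the following holds. Suppose that an algorithm accesses the potential only through the queries of Definition~\ref{def:query}, and that its output is within total variation distance $1/10$ of $\pi$ for every member of the family. Then, on some member, it makes at least $cN/\log N$ queries in expectation.
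\end{theorem}

The proof is in Appendix~\ref{app:lower}. The number of responses in the hard instances grows with $R_i/\sqrt m$. The theorem is therefore a statement about the whole class, and not a running time lower bound for binary logistic regression.

\section{Examples}

\subsection{Bayesian logistic regression}
Consider covariates $z_i\in\R^d$, labels $y_i\in\{\pm1\}$ and the prior $\mathcal N(0,I_d/m)$. Then $U_i(x)=\log(1+e^{-y_i\ip{z_i}x})$, $M=2$ and $R_i=\|z_i\|$. Let $\rho=\max_i\|z_i\|/\sqrt m$ be the largest prior standard deviation of a linear predictor, and let $\mathrm{nnz}$ be the number of nonzero entries of the design matrix. Corollary~\ref{cor:cost} gives the running time
\[
\tO\big(d+(n+\mathrm{nnz})(1+\rho)\big).
\]
Up to logarithms, the query count $N$ equals that of the accelerated primal--dual method of \citet{ZX17} with non-uniform sampling, which computes the mode.

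For bounded $\rho$ the running time is nearly linear, although the condition number may be of order $n$. The finite-sum bound of \citet{CCDR26} is then $\tO(n^{3/2}\sqrt d)$ gradients, against $\tO(n)$ here. The data may be separable, imbalanced or collinear, and $d$ may exceed $n$. In the MNIST example of \citet{PW26}, where $d=784$ and $m=10^3$, pixel values in $[0,1]$ give $\rho<1$.

\subsection{Gaussian process classification}
Let the latent values have prior $\mathcal N(0,K)$ on $\R^n$, with a logistic likelihood. Writing them as $K^{1/2}x$ gives Assumption~\ref{ass} with $m=1$ and $R_i=\sqrt{K_{ii}}$. The sampler can be run in the variables $(K^{1/2}x,K^{1/2}v)$. An event for observation $i$ then uses one column of $K$, and a velocity refreshment uses one prior draw. A posterior sample therefore costs $\tO(n^2(1+\max_i\sqrt{K_{ii}}))$ operations and $\cO(\mathsf L)$ prior draws, whatever the spectrum of $K$.

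\section{Conclusion}

For log-linear models with a Gaussian prior, high-accuracy sampling from a cold start has the same stochastic gradient complexity bound as accelerated optimisation, up to logarithms and in every dimension. Thinning turns gradient noise into friction, and \eqref{eq:bregman} shows that the curvature of the likelihood compensates for this friction.

Theorem~\ref{thm:kick} does not depend on the model, but the convergence proof relies on \eqref{eq:bregman}. We have not proved a dimension-free bound for arbitrary smooth convex components. We have also not optimised the constants or tested the method numerically.

\appendix

\section{Proofs for thinned kicks}\label{app:kick}

Let $F$ be analytic on $\{|z|<2\pi\}$ with real Taylor coefficients, and let $F_k$ be its Taylor polynomial of degree $k$. Set $F^\flat(u)=\E F_k(u+\mathrm i\sqrt\tau\xi)$. We use only the two functions
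\[
\Phi(z)=\frac z{1-e^{-z}},\qquad \Psi(z)=\frac{\Phi(z)-1}{1-e^{-z}},
\]
so constants depending on $F$ are absolute.

\begin{lemma}\label{lem:flat}
Let $k\tau\le1/2$, $|u|\le1$ and $\widetilde F(z)=(1-e^{-z})F(z)$. Then
\[
|F^\flat(u)-F(u)|\le C(\sqrt\tau+2^{-k}),\qquad
\big|F^\flat(u)-e^{-u-\tau/2}F^\flat(u+\tau)-\widetilde F^\flat(u)\big|\le C2^{-k}.
\]
\end{lemma}

\begin{proof}
The $l$th Taylor coefficients of $F$ and $\widetilde F$ are at most $C6^{-l}$ in modulus. For $z=u+\mathrm i\sqrt\tau\xi$ we have $\|z\|_{L^{2k}}\le1+\sqrt{2k\tau}\le2$. Also
\[
|F_k(z)-F_k(u)|\le C|z-u|\sum_{l=1}^kl\,6^{-l}|z|^{l-1},\qquad |F_k(u)-F(u)|\le C6^{-k}.
\]
The first claim follows by Cauchy--Schwarz.

From $\E e^{\theta z}=e^{\theta u-\theta^2\tau/2}$ we get $\E[e^{-z}e^{\theta z}]=e^{-u-\tau/2}\E e^{\theta(z+\tau)}$. Differentiating at $\theta=0$ gives $\E[e^{-z}F_k(z)]=e^{-u-\tau/2}F^\flat(u+\tau)$. The second quantity in the lemma is thus $|\E\varrho(z)|$, where $\varrho=(1-e^{-z})F_k-\widetilde F_k$.

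The function $\varrho$ is entire, vanishes to order at least $k+1$ at zero, and is bounded by $C$ on $|z|=5$. By the Schwarz lemma, $|\varrho(z)|\le C(|z|/5)^k$ for $|z|\le5$. The same bound holds when $|z|\ge5$ and $|\mathrm{Re}\,z|\le1$, by the coefficient estimates. Hence $\E|\varrho(z)|\le C(2/5)^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Apply Lemma~\ref{lem:flat} to $F=\Phi$, for which $\widetilde F^\flat(u)=u$, and note that $|\Phi-1|\le0.03$ on $[-\delta,\delta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kick}]
Put $\tau=\|w\|^2$ and $u=\ip vw$, and abbreviate $A(u)=A(u,\tau)$. It suffices to treat $|\zeta|\le\zeta_0$ for a small absolute constant $\zeta_0$. For larger $|\zeta|$, the claim follows from the case $\zeta=0$ and $|A-1|\le1$.

Let $\varphi:\R\to\R$ differ from the identity by a bounded function. Apply the inequality $\log s\le-1-\varphi(u)+e^{\varphi(u)}s$ to $s=f(v-w)/f(v)$. In the last of the resulting integrals, translate $v$ by $w$, which multiplies the Gaussian density by $e^{-u-\tau/2}$. The left-hand side of the theorem is then at most $\int\Xi(u)f\,d\g$, where
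\[
\Xi(u)=u-A(u)(1+\varphi(u))+A(u+\tau)e^{\varphi(u+\tau)-u-\tau/2}+\zeta(A(u)-1).
\]
We choose $\varphi$ so that $\Xi\le C\zeta^2+C2^{-k}$ everywhere. With $h_*=\delta/24$, define on $[-\delta,\delta]$
\[
h_0(s)=h_*(s/\delta)^{2k+1},\qquad h(s)=h_0(s)+\zeta\frac{\Psi^\flat(s)}{A(s)},
\]
and let $\varphi(u)=h([u])+u-[u]$. Writing $s=[u]$ and $s'=[u+\tau]$, we find
\begin{align*}
\Xi(u)&=(u-s)(1-A(s))+\Theta,\\
\Theta&=s-A(s)(1+h(s))+A(s')e^{h(s')-s'+\tau/2}+\zeta(A(s)-1).
\end{align*}
By Lemma~\ref{lem:flat}, $A(-\delta)<1<A(\delta)$ if $c_1$ is small and $k_0$ is large. Thus $(u-s)(1-A(s))\le0$, and it remains to bound $\Theta$.

\emph{Case 1: $u$ and $u+\tau$ lie in $[-\delta,\delta]$.} Here $s'=s+\tau$. Put $E=e^{-s-\tau/2}$. Lemma~\ref{lem:flat}, applied to $\Phi$ and to $\Psi$, gives
\[
EA(s')=A(s)-s+\cO(2^{-k}),\qquad \Psi^\flat(s)-E\Psi^\flat(s')=A(s)-1+\cO(2^{-k}).
\]
Use $e^{h}\le1+h+h^2$, valid as $|h|\le1$, and $EA(s')\le2$. The terms of order zero cancel by the first identity, and the terms linear in $\zeta$ cancel by the second. Since $h_0$ is increasing, what remains is
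\begin{equation}\label{eq:Theta}
\Theta\le2\big(h_0(s')-h_0(s)\big)-s\,h_0(s')+4h_0(s')^2+C\zeta^2+C2^{-k}.
\end{equation}
If $|s'|\le\delta/2$, then $|s|\le\delta/\sqrt2$, so both values of $h_0$ are at most $2^{-k}$ in modulus. If $|s'|>\delta/2$, then $|h_0(s)/h_0(s')-1|\le Ck\tau$ and $s\,h_0(s')\ge\delta|h_0(s')|/3$. The first three terms of \eqref{eq:Theta} then sum to at most
\[
|h_0(s')|\,\big(Ck\tau-\delta/3+4h_*\big)\le0
\]
for small $c_1$. In both situations $\Theta\le C\zeta^2+C2^{-k}$.

\emph{Case 2: all other $u$.} Now $s$ and $s'$ are within $\tau$ of the same endpoint $s_*=\pm\delta$. Put $\bar h=h_0(s_*)=\pm h_*$. Up to an error $\cO(k\tau+\sqrt\tau+2^{-k}+|\zeta|)$, the value of $\Theta$ is
\[
s_*-\Phi(s_*)(1+\bar h)+\Phi(s_*)e^{-s_*}e^{\bar h}.
\]
Since $\Phi(s_*)e^{-s_*}=\Phi(s_*)-s_*\in(0,2)$, this is at most $-\delta h_*+2h_*^2$, a negative absolute constant. Hence $\Theta\le0$ if $c_1,\zeta_0$ are small and $k_0$ is large.
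\end{proof}

\section{Evolution of entropy and transport cost}\label{app:evolution}

Since $V$ is $1$-strongly convex, $\pi$ satisfies the logarithmic Sobolev and Talagrand inequalities
\begin{equation}\label{eq:LSI}
\KL(q\|\pi)\le\frac12\int\Big\|\nabla\log\frac{dq}{d\pi}\Big\|^2dq,\qquad W_2^2(q,\pi)\le2\KL(q\|\pi).
\end{equation}
Moreover, $\pi(|F-\pi F|>z)\le2e^{-z^2/2}$ for every $1$-Lipschitz $F$ \citep{BGL14}.

Define $\overline\pi(dx\,dv,J)=\pi(dx)\g(dv)\prod_ip_i(J_i\mid x)$, and let $f_t$ be the density of the state with respect to $\overline\pi$. Suppressing the time, set
\begin{align*}
H&=\KL(\Law(x,v,J)\|\overline\pi),&H_x&=\KL(\Law(x)\|\pi),\\
H_v&=\E\,\KL(\Law(v\mid x,J)\|\g),&I_i&=\E\,\KL\big(\Law(J_i\mid x,v,J_{-i})\|p_i(\cdot\mid x)\big).
\end{align*}
The chain rule, convexity and tensorisation of relative entropy give
\begin{equation}\label{eq:chain}
H_x+H_v\le H\le H_x+H_v+\sum_iI_i .
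\end{equation}
Throughout, $J_i'\sim p_i(\cdot\mid x)$ is a fresh response, conditionally independent of everything else given $x$. We write
\[
w_i=\beta_i(a_{iJ_i'}-a_{iJ_i}),\qquad A_i=A(\ip v{w_i},\|w_i\|^2).
\]
Since $\|w_i\|\le4/(C_0k)$, the condition $\|w_i\|^2\le c_1/k$ holds for large $C_0$.

\begin{lemma}\label{lem:entropy}
The function $H$ is locally absolutely continuous on $[0,\infty)$, and for almost every $t$,
\[
H'\le-H_v-\sum_i\lambda_iI_i+\sum_i\lambda_iK_i,\qquad
K_i=\E\Big[A_i\log\frac{f_t(x,v-w_i,J)}{f_t(x,v,J)}+\ip v{w_i}\Big].
\]
\end{lemma}

\begin{proof}
Work on a bounded time interval, and let $F_t$ be the density with respect to Lebesgue and counting measure. The number $\nu$ of events is Poisson and the kicks are bounded, so all moments of $(x_t,v_t)$ are bounded.

Condition on the times and types of the events. If all responses and acceptance decisions are fixed in advance, then $(x_t,v_t)$ is a translate of a standard Gaussian vector, because rotations and refreshments preserve that law. There are at most $M^n(2M)^\nu$ such choices, and this has finite expectation. Hence $F_t$ is bounded above. The contribution of paths with no event bounds $F_t$ below by a Gaussian function. Thus $|\log F_t|$ and $|\log f_t|$ grow at most quadratically.

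Let $\mathcal J$ be the generator of the jumps. The flow \eqref{eq:flow} preserves volume, and along it $F_t$ has derivative $\mathcal J^*F_t$. The bounds above justify the chain rule and Fubini's theorem, which give $\frac d{dt}\E\log F_t=\E[\mathcal J\log F_t]$. Along the flow,
\[
-\log\overline\pi=V(x)+\tfrac12\|v\|^2+\sum_i\big(U_i(x)-\ip{a_{iJ_i}}x-c_{iJ_i}\big)+\text{const}
\]
has derivative $2\sum_i\ip v{\nabla U_i(x)-a_{iJ_i}}$. Since $\lambda_i\beta_i=2$, we obtain
\[
H'=\E[\mathcal J\log f_t]+\sum_i\lambda_i\E\ip v{w_i}.
\]
Suppose that a variable with conditional law $q$ is redrawn from its conditional law $q_0$ under $\overline\pi$. The conditional mean of $\log f_t$ then changes by $-\KL(q\|q_0)-\KL(q_0\|q)$. The first two kinds of event therefore contribute at most $-H_v-\sum_i\lambda_iI_i$. The remaining terms are $\sum_i\lambda_iK_i$.
\end{proof}

The process $v_t-\int_0^t(b_s-v_s)ds$ is a martingale, where
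\begin{equation}\label{eq:b}
b=-x-\sum_ia_{iJ_i}-2\sum_i\E\big[A_i(a_{iJ_i'}-a_{iJ_i})\mid x,v,J\big].
\end{equation}
The next lemma is a version of the Wasserstein acceleration inequality of \citet{Lu26}. We give a proof that applies to jump processes.

\begin{lemma}\label{lem:virial}
Fix $\eta>0$, let $Z\sim\g$ be independent of the process, and put $X_t=x_t+\sqrt\eta Z$. Let $T_t$ be the Brenier map from $\Law(X_t)$ to $\pi$, and set $y_t=T_t(X_t)$ and $Q(t)=\frac12\E\|X_t-y_t\|^2$. On $(0,\infty)$, $Q$ has the locally Lipschitz derivative $Q'=\E\ip{X-y}v$, and almost everywhere
\[
Q''+Q'\le2H_v-\KL(\Law(X)\|\pi)+\E\big[V(X)-V(y)+\ip{X-y}b\big].
\]
\end{lemma}

\begin{proof}
Implicit constants here may depend on $\eta$ and on the model, and are locally uniform in $t$. We use the contraction theorem of \citet{Caf00} in the following form \citep[see also][]{CP23}: if $\nabla^2W\preceq\Lambda I_d$ and $\nabla^2V\succeq I_d$, the Brenier map between the probability densities proportional to $e^{-W}$ and $e^{-V}$ is $\sqrt\Lambda$-Lipschitz. It applies to $T_t$ with $\Lambda=1/\eta$.

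The maps $T_t$ are thus uniformly Lipschitz. They have uniformly linear growth, because $\E\|T_t(X_t)\|^2$ is constant. By the Arzel\`a--Ascoli theorem and uniqueness of the Brenier map, $T_s\to T_t$ locally uniformly as $s\to t$.

Let $\psi_t$ be a Kantorovich potential, with $\nabla\psi_t=\mathrm{id}-T_t$, and let $\psi_t^c(y)=\inf_x\{\frac12\|x-y\|^2-\psi_t(x)\}$. Then $Q(t)=\E\psi_t(X_t)+\int\psi_t^c\,d\pi$. By duality, for $h$ of either sign,
\begin{equation}\label{eq:tangent}
Q(t+h)-Q(t)\ge\E[\psi_t(X_{t+h})-\psi_t(X_t)]=h\,\E\ip{X_t-y_t}{v_t}+\cO(h^2).
\end{equation}
For an upper bound, let $h>0$, $\psi_\pm=\psi_{t\pm h}$ and $\bar v=\E[v_t\mid X_t]$. Bound $\psi_\pm^c(y_t)$ by evaluating the infimum at $X_t\pm h\bar v$. This gives
\begin{equation}\label{eq:second}
Q(t+h)+Q(t-h)-2Q(t)\le h^2\E\|\bar v\|^2+\sum_\pm\E\big[\psi_\pm(X_{t\pm h})-\psi_\pm(X_t\pm h\bar v)\big].
\end{equation}
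We split each difference at the point $X_t\pm hv_t$.

First, $X_{t\pm h}=X_t\pm hv_t+e_\pm$, where
\[
e_+=\int_0^h(v_{t+s}-v_t)ds,\qquad e_-=\int_0^h(v_t-v_{t-s})ds,\qquad \E\|e_\pm\|^2=\cO(h^3).
\]
Expand $\psi_+$ to first order about $X_t+hv_t$, and $\psi_-$ about $X_{t-h}$. Given $Z$, these points are known at the start of the respective intervals, so the martingale parts of $e_\pm$ do not contribute. Since $s\mapsto b_s-v_s$ is continuous in $L^2$,
\begin{equation}\label{eq:acc}
\E\big[\psi_\pm(X_{t\pm h})-\psi_\pm(X_t\pm hv_t)\big]=\tfrac12h^2\,\E\ip{X_t-y_t}{b_t-v_t}+o(h^2).
\end{equation}
The same expansion with $\psi_t$ in place of $\psi_\pm$ justifies the remainder in \eqref{eq:tangent}.

Second, put $R_h(x,w)=h^{-2}[\psi_\pm(x\pm hw)-\psi_\pm(x)\mp h\ip{\nabla\psi_\pm(x)}w]$. For fixed $w$, the functions $R_h(\cdot,w)$ are uniformly bounded and converge in distributions to $\frac12\ip w{\nabla^2\psi_t\,w}$. They therefore converge weak-$*$ in $L^\infty$. As $X_t$ has a density,
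\[
\E R_h(X_t,w)\to\tfrac12\E\ip w{\nabla^2\psi_t(X_t)w}
\]
for every random vector $w$ with finitely many values. This extends to all square-integrable $w$, because $\|\nabla_wR_h\|=\cO(\|w\|)$. Apply it to $v_t$ and $\bar v$, and note that $\E\ip{\nabla\psi_\pm(X_t)}{v_t-\bar v}=0$. With $\Sigma=\mathrm{Cov}(v_t\mid X_t)$ and $D=\nabla T_t(X_t)$, we get
\begin{equation}\label{eq:stress}
\E\big[\psi_\pm(X_t\pm hv_t)-\psi_\pm(X_t\pm h\bar v)\big]=\tfrac12h^2\,\E\tr\big((I_d-D)\Sigma\big)+o(h^2).
\end{equation}

The left-hand sides of \eqref{eq:acc} and \eqref{eq:stress} are $\cO(h^2)$ locally uniformly in $t$. By \eqref{eq:tangent} and \eqref{eq:second}, the second differences of the continuous function $Q$ are thus $\cO(h^2)$. Hence $Q'$ exists and is locally Lipschitz, and \eqref{eq:tangent} identifies it. For almost every $t$,
\[
Q''+Q'\le\E\big[\|\bar v\|^2+\tr\big((I_d-D)\Sigma\big)\big]+\E\ip{X-y}b .
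\]
From $\log\det(D\Sigma)\le\tr(D\Sigma)-d$ we have
\[
\|\bar v\|^2+\tr\big((I_d-D)\Sigma\big)\le2\KL(\mathcal N(\bar v,\Sigma)\|\g)-\log\det D .
\]
A Gaussian minimises $\KL(\cdot\|\g)$ among laws with given mean and covariance. Together with convexity, this bounds the expectation of the first term on the right by $2H_v$. Finally, the Monge--Amp\`ere equation \citep[Theorem~4.8]{Vil03} gives $\E\log\det D=\KL(\Law(X)\|\pi)-\E[V(X)-V(y)]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $x,y\in\R^d$, write $\ell_i(j)=\log\big(p_i(j\mid x)/p_i(j\mid y)\big)=\ip{a_{ij}}{x-y}-U_i(x)+U_i(y)$. By \eqref{eq:b},
\begin{equation}\label{eq:split}
\E\big[V(x)-V(y)+\ip{x-y}b\big]=-\tfrac12\E\|x-y\|^2+\sum_i\E\Gamma_i,
\end{equation}
where
\[
\Gamma_i=-\ell_i(J_i')+(2A_i-1)\big(\ell_i(J_i)-\ell_i(J_i')\big).
\]
The conditional mean of $\ell_i(J_i')$ is the Bregman divergence \eqref{eq:bregman}. We use it to absorb the second term of $\Gamma_i$.

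Far from equilibrium, the table may contain responses that are extremely unlikely under the posterior. These need an additional term in the Lyapunov function, similar in role to the dual distance in primal--dual optimisation \citep{ZX17,LZ18}. With $B_i=kr_i$, define
\[
\bar e_i(j)=-\int\log p_i(j\mid y)\,\pi(dy),\qquad G_i(j)=(\bar e_i(j)-3B_i)_+,\qquad \mathcal W_i=\frac5{32\lambda_i}\E\,G_i(J_i).
\]
Only events of the second kind change $J_i$, so $\mathcal W_i'=\frac5{32}\E[G_i(J_i')-G_i(J_i)]$.

\subsection{The estimate for one observation}

\begin{lemma}\label{lem:factor}
Let $y\sim\pi$ be conditionally independent of $(v,J)$ given $x$. If $C_0$ and $k_0$ are large enough, then
\begin{align}
\lambda_iK_i+\tfrac18\E\Gamma_i+\mathcal W_i'&\le\tfrac12\lambda_iI_i-\mathcal W_i+CMr_ie^{-k/2},\label{eq:factor}\\
\E\,G_i(J_i')&\le2R_i\,\E\|x-y\|+CMr_ie^{-k/2}.\label{eq:initial}
\end{align}
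\end{lemma}

\begin{proof}
Drop the index $i$, so that $J$ and $J'$ now denote single responses, $\lambda=C_0B$ and $\beta=2/(C_0B)$. Let $\mathsf e$ denote any quantity bounded by $CMre^{-k/2}$. Write $p_j=p(j\mid x)$ and $e_x(j)=-\log p_j\ge0$, so that $\ell=e_y-e_x$.

\emph{Step 1: truncation.}
Let $\hat e(j)\ge0$ be the projection of $e_y(j)$ onto $[\bar e(j)-B,\bar e(j)+B]$, and put $\omega=\max_j|e_y(j)-\hat e(j)|$. The map $y\mapsto e_y(j)$ is $2r$-Lipschitz, so concentration under $\pi$ gives
\[
\E\omega\le2M\int_B^\infty e^{-z^2/(8r^2)}dz\le\mathsf e .
\]
Set $\hat\ell=\hat e-e_x$ and $\ell_0=\hat\ell-G$. Then $|\ell-\ell_0-G|\le\omega$. By the definition of $G$,
\begin{equation}\label{eq:range}
0\le\hat e-G\le4B,\qquad\text{and}\qquad \hat e-G\ge2B\ \text{ wherever }G>0.
\end{equation}
Let $\vartheta(z)=z-1+e^{-z}$. This function satisfies $\vartheta(z)\ge\vartheta(|z|)$. On $[0,\infty)$ it is increasing and $1$-Lipschitz, with $\vartheta(z)\ge z^2/(2+z)$. Since $\sum_jp_je^{-\ell(j)}=1$,
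\begin{equation}\label{eq:Delta}
\Delta:=\sum_jp_j\vartheta(|\hat\ell(j)|)\le\sum_jp_j\vartheta(\ell(j))+\omega=\sum_jp_j\ell(j)+\omega .
\end{equation}

\emph{Step 2: curvature controls the noise.}
We claim that, for an absolute constant $C_2\ge1$,
\begin{equation}\label{eq:noise}
\sum_jp_jG(j)\le\Delta+\mathsf e,\qquad
\Lambda:=\sum_jp_j\,\ell_0(j)^2e^{|\ell_0(j)|/B}\le C_2B\Delta+\mathsf e .
\end{equation}
Where $G>0$, \eqref{eq:range} gives $G\le\hat\ell+e_x-2B\le\vartheta(|\hat\ell|)+(e_x-B)_+$. Also $\sum_jp_j(e_x(j)-B)_+\le Me^{-B}$. This proves the first bound.

For the second, suppose first that $e_x(j)\le B$. Then \eqref{eq:range} gives $|\ell_0|\le4B$ and $|\ell_0|\le|\hat\ell|$, so that
\[
\ell_0^2e^{|\ell_0|/B}\le e^4(2+4B)\vartheta(|\hat\ell|).
\]
If instead $z=e_x(j)>B$, then $|\ell_0|\le4B+z$. The $j$th term of $\Lambda$ is then at most $25z^2e^{4+z/B-z}\le Ce^{-B/2}$. This proves \eqref{eq:noise}. Since $|\ell|\le2R\|x-y\|$, the bound \eqref{eq:initial} follows from \eqref{eq:Delta} and \eqref{eq:noise}.

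\emph{Step 3: the contribution of $G$.}
By Proposition~\ref{prop:identity}, $|2A-2|\le1/10$. Together with \eqref{eq:Delta}, this gives
\[
\E\Gamma\le-\E\Delta+\mathcal T_1+\mathcal T_2+\tfrac{11}{10}\E G(J)-\tfrac9{10}\E G(J')+\mathsf e,
\]
where
\[
\mathcal T_1=\E[\ell_0(J)-\ell_0(J')],\qquad \mathcal T_2=2\,\E\big[(A-1)(\ell_0(J)-\ell_0(J'))\big].
\]
Add $8\mathcal W'=\frac54\E[G(J')-G(J)]$ and use \eqref{eq:noise}. We obtain
\begin{equation}\label{eq:step3}
\E\Gamma+8\mathcal W'\le-\tfrac{13}{20}\E\Delta-\tfrac3{20}\E G(J)+\mathcal T_1+\mathcal T_2+\mathsf e .
\end{equation}

\emph{Step 4: the table.}
By conditional independence and convexity, $\E\,\KL(\Law(J\mid x,y)\|p(\cdot\mid x))\le I$. For any function $\phi$ of $(x,y,j)$, the variational formula for entropy therefore gives
\begin{equation}\label{eq:DV}
\E\phi(J)\le I+\E\log\sum_jp_je^{\phi(j)}\le I+\E\big[e^{\phi(J')}-1\big].
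\end{equation}
Take $\phi=\theta\ell_0$ with $\theta=1/(2C_2B)$, and use $e^z-1\le z+\frac12z^2e^{|z|}$. Then
\begin{equation}\label{eq:T1}
\mathcal T_1\le\frac I\theta+\frac\theta2\E\Lambda\le2C_2B\,I+\tfrac14\E\Delta+\mathsf e .
\end{equation}

\emph{Step 5: the friction.}
Condition on $x$, $y$, the whole table and $J'$. The conditional density of $v$ with respect to $\g$ is proportional to $f_t$. Apply Theorem~\ref{thm:kick} to this density with $\zeta=\beta(\ell_0(J)-\ell_0(J'))/8$. With $\chi=\min(\beta^2\ell_0^2,\beta|\ell_0|)$, we get
\[
\lambda K+\tfrac18\mathcal T_2\le C_1\lambda\,\E[\chi(J)+\chi(J')]+\mathsf e .
\]
If $C_0\ge8C_1$, then $4C_1\chi\le|\ell_0|/B$. Applying \eqref{eq:DV} to $\phi=4C_1\chi$, and using $e^z-1\le ze^z$, gives $C_1\E\chi(J)\le I/4+C_1\beta^2\E\Lambda$. Also $\E\chi(J')\le\beta^2\E\Lambda$. Since $\lambda\beta^2=4/(C_0B)$,
\begin{equation}\label{eq:T2}
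\lambda K+\tfrac18\mathcal T_2\le\tfrac14\lambda I+\frac{8C_1C_2}{C_0}\E\Delta+\mathsf e .
\end{equation}

Choose $C_0\ge256C_1C_2$ and combine \eqref{eq:step3}, \eqref{eq:T1} and \eqref{eq:T2}. The total coefficient of $\E\Delta$ is at most $\frac18(-\frac{13}{20}+\frac14+\frac14)<0$. That of $I$ is $\frac14(\lambda+C_2B)\le\lambda/2$. The remaining term is $-\frac3{160}\E G(J)=-\frac3{25}\lambda\mathcal W\le-\mathcal W$. This proves \eqref{eq:factor}.
\end{proof}

\subsection{The Lyapunov inequality}

Fix a bounded time interval and $\eta\in(0,1)$. With $Q$ as in Lemma~\ref{lem:virial}, set
\[
\mathcal W=\sum_i\mathcal W_i,\qquad \mathcal L=H+\tfrac18Q'+\mathcal W .
\]
Below, $o(1)$ denotes a quantity which is bounded on the interval, uniformly in $\eta$, and tends to zero at each time as $\eta\to0$.

We have $\E V(X)=\E V(x)+o(1)$ and $\E\ip Zb=0$. Lower semicontinuity of relative entropy gives $\KL(\Law(X)\|\pi)\ge H_x-o(1)$. The point $y=T_t(x+\sqrt\eta Z)$ satisfies the hypothesis of Lemma~\ref{lem:factor}. Lemmas~\ref{lem:entropy}, \ref{lem:virial} and~\ref{lem:factor}, together with \eqref{eq:split}, now give
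\[
\mathcal L'\le-H_v-\sum_iI_i-\mathcal W+\tfrac18\big(2H_v-H_x-Q'\big)+CMNe^{-k/2}+o(1)
\]
almost everywhere. Since $\E\|\bar v\|^2\le2H_v$, Cauchy--Schwarz and \eqref{eq:LSI} give $|Q'|\le2\sqrt{H_xH_v}+o(1)$. In particular,
\[
|Q'|\le\tfrac12H_x+2H_v+o(1),\qquad |Q'|\le H+o(1).
\]
The second bound shows that $\frac78(H+\mathcal W)-o(1)\le\mathcal L\le\frac98(H+\mathcal W)+o(1)$. The first bound and \eqref{eq:chain} then give
\[
\mathcal L'\le-\tfrac1{16}(H+\mathcal W)+CMNe^{-k/2}+o(1)\le-\tfrac1{18}\mathcal L+CMNe^{-k/2}+o(1).
\]
Integrate over $[s,t]$, let $\eta\to0$ by dominated convergence, and then let $s\downarrow0$. We obtain
\[
H(t)\le\tfrac97e^{-t/18}\big(H(0)+\mathcal W(0)\big)+CMNe^{-k/2}.
\]

It remains to bound the initial values. By \eqref{eq:LSI},
\[
H(0)=\KL(\g\|\pi)\le\tfrac12\Big(\sum_iR_i\Big)^2\le\tfrac12N^2,\qquad W_2(\g,\pi)\le N.
\]
At time zero, $J_i$ has the same law as $J_i'$. Applying \eqref{eq:initial} with an optimal coupling of $x$ and $y$ gives $\mathcal W(0)\le2N^2+CMNe^{-k/2}$. Since $H_x\le H$, the theorem follows. \qed

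\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use stochastic gradients supported on the coordinate axes, as in the spike example of \citet{PW26}. Take $m=1$, $d_i=\lfloor R_i/100\rfloor\ge1$ and $d=\sum_id_i$, so that $N/201\le d\le N$. Split the coordinates into blocks $\mathcal B_i$ of sizes $d_i$. For $\sigma\in\{\pm1\}^d$, let $\pi_\sigma$ be the posterior with
\[
U_i(x)=\log\Big(1+\sum_{l\in\mathcal B_i}e^{R_i\sigma_lx_l}\Big).
\]

\emph{A sample is informative about the signs.}
The blocks are independent under $\pi_\sigma$. Restricting the integral to the orthant on which all $\sigma_lx_l\le0$ gives $\int e^{-U_i}d\g\ge2^{-d_i}/(1+d_i)\ge4^{-d_i}$. Hence, for $l\in\mathcal B_i$,
\[
\pi_\sigma(\sigma_lx_l>0.1)\le4^{d_i}e^{-R_i/10}\le(4e^{-10})^{d_i}<0.01 .
\]
Since $e^{-U_i}$ is decreasing in $\sigma_lx_l$, we also have $\pi_\sigma(\sigma_lx_l<-0.1)\ge\g(x_l<-0.1)>0.46$. Put $\theta_l(x)=\mathbf 1_{\{x_l<-0.1\}}-\mathbf 1_{\{x_l>0.1\}}$. Then $\int\sigma_l\theta_l\,d\pi_\sigma\ge0.45$, so the output $\widehat x$ of the algorithm satisfies $\E[\sigma_l\theta_l(\widehat x)]\ge1/4$.

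Now let $\sigma$ be uniformly distributed. The last expectation would vanish if $\sigma_l$ and $\widehat x$ were independent. Their joint law is therefore at total variation distance at least $1/8$ from the product of its marginals. By Pinsker's inequality, their mutual information is at least $1/32$. As the signs are independent, the mutual information between $\sigma$ and $\widehat x$ is at least $d/32$.

\emph{A query carries little information.}
The answer to a query at $(i,x)$ lies in the known set $\{0\}\cup\{\pm R_i\mathbf e_l:l\in\mathcal B_i\}$, where $\mathbf e_l$ is the $l$th coordinate vector. This set has at most $N$ elements. Fix the internal randomness of the algorithm. The sequence of answers then determines the queries, the stopping time and the output, so the possible sequences form a prefix-free code over an alphabet of size at most $N$.

By the source coding inequality, the conditional entropy of the answers is at most $\bar q\log N$, where $\bar q$ is the expected number of queries. This bounds the mutual information between $\sigma$ and $\widehat x$. Hence $\bar q\ge d/(32\log N)$, and the same bound holds for at least one fixed $\sigma$. \qed

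\end{document}
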